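# High Dimensional Generalised Penalised Regression Beyond the Least Squares Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear regression with α-mixing covariates and serially correlated errors. Chronopoulos, Chrysikou and Kapetanios bound the squared prediction error of the feasible GLS Lasso at the rate $\sigma^2s_0\log p/T$. For independent innovations, we show that $\sigma^2$ can be replaced by the inverse of a trimmed Fisher information. The new rate is never slower, and it can be faster by a power of $T$: for uniform or exponential innovations it is $\sigma^2(s_0\log p/T)^2$. One estimator, computed from polynomially many convex programmes, attains it without knowing the innovation density, the autoregressive coefficients or the sparsity. For well-conditioned designs we prove a matching lower bound for each individual density in a class that includes all log-concave laws and the Student, Gamma and Beta families. The upper bounds follow from an oracle inequality valid for an arbitrary error sequence independent of the covariates.

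**JEL classification:** C13, C14, C22, C55

## 1 Introduction

Error bounds for the Lasso are available under many forms of temporal dependence; see Basu and Michailidis (2015), Wu and Wu (2016), Wong, Li and Tewari (2020) and Adamek, Smeekes and Wilms (2023). Chronopoulos, Chrysikou and Kapetanios (2022), henceforth CCK, exploit the dependence by filtering the data with an estimated autoregression. Their main result, Theorem 1, states that with high probability the resulting GLS Lasso satisfies

$$
T^{-1}\|\widetilde X(\widehat\beta_{\rm GLS}-\beta)\|_2^2\lesssim \frac{s_0\log p}{\zeta^2T},\qquad
\|\widehat\beta_{\rm GLS}-\beta\|_1\lesssim \frac{s_0}{\zeta^2}\sqrt{\frac{\log p}{T}}. \tag{1}
$$

Here $\widetilde X$ is the filtered design and $\zeta$ is a compatibility constant. Their errors are thin-tailed, $p$ is polynomial in $T$, and their proof uses $s_0^2\log p\lesssim\sqrt T$. Nobari and Gibberd (2024) give further error bounds for the GLS Lasso with autoregressive errors.

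For Gaussian errors the rate in (1) is optimal, apart from replacing $\log p$ by $\log(p/s_0)$ (Bellec, Lecué and Tsybakov, 2018). The assumptions of CCK, however, allow many other laws. Quantile, composite and rank-based versions of the Lasso cope with heavy tails and can improve constants, but their guarantees have the same order as (1); see Belloni and Chernozhukov (2011), Bradic, Fan and Wang (2011) and Wang et al. (2020).

More is known in low dimension. Kreiss (1987) adapts to an unknown regular innovation density, and Feng et al. (2024) learn the best convex loss in regression. Irregular densities permit faster rates (Ibragimov and Has'minskii, 1981; Smith, 1994). For a location parameter, Kao, Xu and Zhang (2024) and Compton and Valiant (2025) attain such rates adaptively, up to logarithmic factors. The ρ-estimators of Baraud, Birgé and Sart (2017) attain fast rates in regression, but come with no polynomial-time algorithm. In high dimension, Yi and Neykov (2024) show that a Chebyshev loss can improve on the Lasso when the errors are independent and uniform.

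This paper sharpens both inequalities in (1).

- Theorem 1 gives an oracle inequality with no model for the errors. It recovers (1) for $s_0/\zeta^2$ as large as $T$ divided by a power of $\log(p+T)$. Under a kurtosis condition on the covariates, it also bounds the error by spacings of the ordered innovations.
- Theorem 2 turns the spacing bound into an explicit rate for independent innovations, with no moment assumption on them.
- Theorem 3 shows that this rate cannot be improved even if the density and the autoregression are known. Once $s_0$ exceeds a power of $\log p$, there is no logarithmic price for adaptation.

As far as we know, adaptation of this kind in polynomial time is new even for independent observations.

Several ingredients are borrowed. The losses are the rank dispersions of Jaeckel (1972) and a capped version of the square-root loss of Belloni, Chernozhukov and Wang (2011). Our way of combining them draws on the intersection principle of Lepski (1990) and on the shrinking neighbourhoods of Agarwal, Negahban and Wainwright (2012). The design lemmas adapt Maurey's sampling argument, its multiscale form in Haviv and Regev (2017), and the small-ball method of Koltchinskii and Mendelson (2015).

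Section 2 contains the estimator and the oracle inequality, and Section 3 the optimal rates. Section 4 concerns tuning and computation, and Section 5 concludes. All proofs are in the Supplement.

## Setup and notation

The lag order $q$ is fixed. Put $n=T-q$ and $\ell=\log(p+T)$. For a vector $e$, we write $e^\circ$ for $e$ minus the average of its entries, and $e_{(1)}\le e_{(2)}\le\cdots$ for its ordered entries. For $a\in\mathbb R^q$, the $n\times T$ matrix $L_a$ is defined by

$$(L_ae)_t=e_t-\sum_{j=1}^qa_je_{t-j},\qquad q<t\le T.$$

We write $\|h\|_\Sigma^2=h'\Sigma h$. For an integer $0<k<n$ we put $k^*=\min(k,n-k)$, and for $v\in(0,1)$ we put $v^*=\min(v,1-v)$. The constants $c,C>0$ may change from line to line.

## 2 Theoretical considerations

The model is

$$y_t=x_t'\beta+u_t,\qquad t=1,\dots,T,$$

or $y=X\beta+u$, where $\beta\in\mathbb R^p$ vanishes outside a set $S_0$ of size $s_0\ge1$.

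Fix any $\phi\in[-2^q,2^q]^q$; this box contains the coefficients of every stable AR($q$) process. Define

$$\varepsilon=L_\phi u,\qquad x_t^\star=x_t-\sum_{j=1}^q\phi_jx_{t-j},\qquad X^\star=L_\phi X,\qquad \Sigma=E(x_t^\star x_t^{\star\prime}).$$

If the errors are autoregressive with coefficients $\phi$, then $\varepsilon$ is the vector of innovations. The estimator does not use $\phi$. Below, $K\ge1$ is a constant.

**Assumption 1.** The process $\{x_t\}_{t\in\mathbb Z}$ is strictly stationary, centred and independent of $\{u_t\}$. Its strong mixing coefficients satisfy $\alpha_k\le Ke^{-k/K}$, and $\max_iE\exp(|x_{t,i}/K|^{1/K})\le2$.

**Assumption 2.** For some $\zeta\in(0,1]$, we have $\zeta^2\|h_{S_0}\|_1^2\le s_0\|h\|_\Sigma^2$ whenever $\|h_{S_0^c}\|_1\le\|h_{S_0}\|_1$. We put $s_*=s_0/\zeta^2$.

**Assumption 3.** $E(x_t^{\star\prime}h)^4\le K\|h\|_\Sigma^4$ for all $h$.

**Remark 1.** Assumptions 1 and 2 correspond to the covariate and compatibility conditions of CCK, the latter in its standard form and on a smaller cone. We centre the covariates and let $u_t$ absorb any intercept. The losses below ignore constant shifts, so the mean of $x_t$ need not be known. Assumption 3 is additional, and is not used to recover (1).

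To define the estimator, fix a constant $A$ and put

$$\lambda=A\sqrt\ell,\qquad k_0=\ell^A,\qquad \mathcal A=T^{-A}\mathbb Z^q\cap[-2^q,2^q]^q,$$

$$\Psi=\{\psi\in\mathbb R^n:\ \mathbf 1'\psi=0,\ \|\psi\|_2\le1,\ \|\psi\|_\infty\le k_0^{-1/2}\}.$$

The first loss is $D_0(e)=\max_{\psi\in\Psi}\psi'e$. It equals $\|e^\circ\|_2$ whenever $\sqrt{k_0}\|e^\circ\|_\infty\le\|e^\circ\|_2$.

The other losses are built from

$$G_k(e)=\sum_{i>k}e_{(i)}-\frac{n-k}{n}\sum_{i=1}^ne_i .$$

Call a set $\mathcal K$ of integers *admissible* if it is a singleton $\{k\}$ with $k^*\ge k_0$, or the dyadic set $\{2^j,\,n-2^j:\ k_0\le2^j\le n/2\}$. For each admissible $\mathcal K$ and each $w\in|\mathcal K|^{-1/2}\{0,1,2,\dots\}^{\mathcal K}$ with $\|w\|_2\le2$, put

$$D_{\mathcal K,w}(e)=\frac18\sum_{k\in\mathcal K}\frac{w_k}{\sqrt{k^*}}\,G_k(e).$$

Let $\mathcal D$ consist of $D_0$ and all the $D_{\mathcal K,w}$. Let $\mathcal L$ be the family of convex functions

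$$b\mapsto D\big(L_a(y-Xb)\big),\qquad a\in\mathcal A,\ D\in\mathcal D .$$

The estimator never selects a filter or a loss. On a small set containing $\beta$, the true parameter nearly minimises all these functions at once, and we look for the vector of least $\ell_1$-norm with that property.

Put $R_j=2^{-j}T\|y\|_2$ and $\mathcal B_0=\{b:\|b\|_1\le R_0\}$. For $j=0,1,\dots$, define

$$
\begin{aligned}
\mathcal C_j&=\Big\{b\in\mathcal B_j:\ F(b)\le\min_{\mathcal B_j}F+2\lambda R_j\ \text{ for all }F\in\mathcal L\Big\},\\
b_j&\in\arg\min_{b\in\mathcal C_j}\|b\|_1,\\
\mathcal B_{j+1}&=\{b\in\mathcal C_j:\ \|b-b_j\|_1\le R_{j+1}\}.
\end{aligned}\tag{2}
$$

If some $\mathcal C_j$ is empty, stop and put $\widehat\beta=b_{j-1}$, with $b_{-1}=0$. Otherwise put $\widehat\beta=\lim_jb_j$.

The following deterministic lemma shows that $\widehat\beta$ inherits the accuracy of the best member of $\mathcal L$. Let

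$$\mathcal V=\{h\ne0:\ \|h\|_1\le8\sqrt{s_*}\,\|h\|_\Sigma\}.$$

**Lemma 1.** *Let Assumption 2 hold and let $\|\beta\|_1\le R_0$. Suppose that*

$$F(\beta+h)\ge F(\beta)-\lambda\|h\|_1\qquad\text{for all }F\in\mathcal L,\ h\in\mathbb R^p. \tag{3}$$

*Suppose also that, for some $r\ge0$ and some $F_*\in\mathcal L$,*

$$F_*(\beta+h)-F_*(\beta)>8\lambda\sqrt{s_*}\,\|h\|_\Sigma\qquad\text{for all }h\in\mathcal V\text{ with }\|h\|_\Sigma\ge r. \tag{4}$$

*Then $\|\widehat\beta-\beta\|_\Sigma\le r$ and $\|\widehat\beta-\beta\|_1\le8\sqrt{s_*}\,r$.*

### 2.1 An oracle inequality for the feasible estimator

We bound the prediction and estimation errors together, through

$$\mathrm{Err}=\|\widehat\beta-\beta\|_\Sigma+n^{-1/2}\|X^\star(\widehat\beta-\beta)\|_2+s_*^{-1/2}\|\widehat\beta-\beta\|_1 .$$

Let $M$ be the constant in Theorem 1 and put $d=\max(s_*\ell,k_0)$. Given $m_*>0$, consider all admissible sets $\mathcal K$ and all integers $m_k\in\{0\}\cup[m_*,k^*]$, $k\in\mathcal K$, such that

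$$\sum_{k\in\mathcal K}\frac{m_k^2}{k^*}\ge Ms_*\ell. \tag{5}$$

Define $\Delta(m_*)$ as the minimum, over these choices, of

$$\max_{k:\,m_k>0}\big(\varepsilon_{(k+m_k)}-\varepsilon_{(k-m_k+1)}\big).$$

Thus $\Delta$ is small when many innovations lie close together. Fewer are needed near the ends of the sample, where $k^*$ is small.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $A\ge A_0(K,q)$. There are constants $M$ and $C$, depending only on $K,q,A$, with the following property. If $T\ge Cs_*\ell^C$, then with probability at least $1-C/(p+T)$,*

$$\mathrm{Err}\le C\big(\rho+T^{-A}\|u^\circ\|_2\big) \tag{6}$$

*for each of the following choices of $\rho$:*

1. *$\rho=n^{-1}\|\varepsilon^\circ\|_2\sqrt{s_*\ell}$, whenever $0<4\sqrt{k_0}\|\varepsilon^\circ\|_\infty\le\|\varepsilon^\circ\|_2$;*
2. *$\rho=\Delta(Md\ell)$, if Assumption 3 holds;*
3. *$\rho=\Delta(Md)$, if Assumption 3 holds and the entries of $\varepsilon$ are exchangeable.*

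**Remark 2.** Parts 1 and 2 do not require the errors to be stationary, mixing or integrable. The last term in (6) is the cost of discretising the filter.

**Corollary 1.** *Let the conditions of Theorem 1 hold.*

*(a) Suppose that $\{u_t\}$ is a stationary AR($q$) process with fixed coefficients $\phi$, whose innovations are martingale differences with conditional variance $\sigma^2>0$ and bounded fourth moments. Then*

$$n^{-1}\|X^\star(\widehat\beta-\beta)\|_2^2=O_P\Big(\frac{\sigma^2s_0\ell}{\zeta^2T}\Big),\qquad\|\widehat\beta-\beta\|_1=O_P\Big(\frac{\sigma s_0}{\zeta^2}\sqrt{\frac\ell T}\Big).$$

*(b) Under Assumption 3 and for arbitrary errors, (6) holds with*

$$\rho=\big(\varepsilon_{(\lceil3n/4\rceil)}-\varepsilon_{(\lceil n/4\rceil)}\big)\sqrt{s_*\ell/T}.$$

Part (a) gives the rates (1) under weaker conditions on the errors, the dimension and the sparsity. It remains true with $L_{\widehat\phi}X$ in place of $X^\star$ for any $\sqrt T$-consistent $\widehat\phi$, because then $\|(L_{\widehat\phi}-L_\phi)Xh\|_2=O_P(\ell^C)\|h\|_1$ uniformly in $h$.

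## 3 Optimal rates under independent innovations

**Assumption 4.** The process $\{u_t\}$ is the stationary solution of $u_t=\sum_{j=1}^q\phi_ju_{t-j}+\varepsilon_t$, where $1-\sum_j\phi_jz^j\ne0$ for $|z|\le1$. The innovations are i.i.d., with density $f$ and quantile function $Q$. The density is positive and locally Lipschitz on an open interval, and vanishes outside it. For some $\gamma\ge1$, the function $J=f\circ Q$ satisfies

$$|J'(v)|\le\gamma J(v)/v^*\qquad\text{for almost all }v\in(0,1). \tag{7}$$

Inequality (7) is the condition of Csörgő and Révész (1978). Every log-concave density satisfies it with $\gamma=1$, since $J$ is then concave and nonnegative. Every Student, Pareto, Gamma, Beta and Weibull density satisfies it for some $\gamma$.

For $0\le\tau\le1/4$, define the trimmed information

$$\mathcal I_\tau(f)=\int_\tau^{1-\tau}\Big(\frac{J(v)}{v^*}\Big)^2dv .$$

**Theorem 2.** *Let Assumptions 1–4 hold, let $A\ge\max(A_0,5\gamma+2)$, and put $\tau=\max(s_*\ell,k_0^2)/T$. If $T\ge Cs_*\ell^C$, then with probability at least $1-C/T$,*

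$$\|\widehat\beta-\beta\|_\Sigma^2+n^{-1}\|X^\star(\widehat\beta-\beta)\|_2^2\le\frac{C\,s_0\ell}{\zeta^2\,T\,\mathcal I_\tau(f)},\qquad
\|\widehat\beta-\beta\|_1\le\frac{Cs_0}{\zeta^2}\sqrt{\frac{\ell}{T\,\mathcal I_\tau(f)}}.$$

*The constant $C$ depends only on $K,q,A,\gamma,\phi$.*

**Remark 3.** These rates are never slower than (1). Indeed $\int_{1/4}^{3/4}J^{-1}=Q(3/4)-Q(1/4)\le4\sigma$, so Hölder's inequality gives $1/\mathcal I_\tau(f)\le32\sigma^2$. If $J$ vanishes at both ends, Hardy's inequality and (7) show that $\mathcal I_0(f)$ lies between $\gamma^{-2}$ and $4$ times the Fisher information $\int_0^1(J')^2$.

**Theorem 3.** *Let Assumptions 1, 3 and 4 hold, and let the eigenvalues of $\Sigma$ lie in $[1/K,K]$. Suppose that $p\ge Cs_0$ and $\tau_0:=s_0\log(p/s_0)/T\le1/4$. Then every estimator $\widetilde\beta$, even one that uses $f$, $\phi$, $s_0$ and the law of the covariates, satisfies*

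$$\sup_{\|\beta\|_0\le s_0}P\Big(\|\widetilde\beta-\beta\|_\Sigma^2\ge\frac{c\,\tau_0}{\mathcal I_{\tau_0}(f)}\Big)\ge\frac12,\qquad
\sup_{\|\beta\|_0\le s_0}P\Big(\|\widetilde\beta-\beta\|_1^2\ge\frac{c\,s_0\tau_0}{\mathcal I_{\tau_0}(f)}\Big)\ge\frac12 .$$

*The constants depend only on $K,q,\gamma,\phi$.*

**Remark 4.** In the setting of both theorems, let $p\ge T$ and $\ell^{2A}\le s_0\le p^{1-\eta}$ for a fixed $\eta>0$. We may take $\zeta^2=1/K$, so $\tau\asymp\tau_0$. By Lemma 8.4(b), the upper and lower bounds then agree up to a constant that depends on $f$ only through $\gamma$. For smaller $s_0$ they agree up to a power of $\ell$.

In the former range, with $\tau\asymp s_0\log p/T$ and innovations of fixed scale, the minimax squared prediction error has the following order. The bound (1) is of order $\tau$ whenever it applies.

| Innovations | Minimax rate, attained by $\widehat\beta$ |
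|---|---|
| Gaussian, Laplace, Student (including Cauchy) | $\tau$ |
| Gamma with shape $2$ | $\tau/\log(1/\tau)$ |
| Gamma with shape $\kappa\in(0,2)$ | $\tau^{2/\kappa}$ |
| Uniform, exponential | $\tau^2$ |

For comparison, GLS with $S_0$ and $\phi$ known, and with centred innovations, has expected in-sample squared prediction error $\sigma^2s_0/n$. In the last row $\widehat\beta$ is therefore more accurate than this oracle.

## 4 Selection of the regularisation parameter

The only tuning constant is $A$. Its lower limit $A_0$ depends on $q$ and on the mixing and tail constants of the covariates. It does not depend on $s_0$, $\zeta$ or the errors. The further condition $A\ge5\gamma+2$ only makes the grid of filters fine enough; $A\ge7$ suffices for all log-concave laws.

An admissible set has at most $2\log_2n$ elements, so it carries at most $\binom{3|\mathcal K|}{|\mathcal K|}\le n^6$ weight vectors. Hence $|\mathcal L|\le CT^{qA+6}$. Each $G_k$ has a linear programming representation, and

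$$D_0(e)=\min_{c\in\mathbb R,\ v\in\mathbb R^n}\big\{\|e-c\mathbf 1-v\|_2+k_0^{-1/2}\|v\|_1\big\}.$$

A step of (2) thus consists of polynomially many second-order cone programmes of polynomial size. Since $\|b_j-\widehat\beta\|_1\le R_{j+1}$, the number of steps is logarithmic in the required numerical accuracy.

## 5 Discussion

The least squares rate in (1) is optimal for Gaussian innovations but not in general. For the densities of Assumption 4, the optimal rate is governed by the trimmed information, and it can be attained without estimating the density.

The results have limits. The constants are not optimised, and the running time is a polynomial of high degree, so we make no claim about practical performance. The lag order is fixed, and the covariates are independent of the errors, as in CCK. For irregular densities and $s_0<\ell^{2A}$, a logarithmic gap remains between Theorems 2 and 3.

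---

# Supplement

Section 6 proves the results of Section 2, and Section 7 those of Section 3. Both use the auxiliary lemmas of Section 8. In the upper bounds, the constant in $T\ge Cs_*\ell^C$ is chosen after all the other constants.

## 6 Proofs of Lemma 1, Theorem 1 and Corollary 1

**Proof of Lemma 1.** The set $\mathcal B_j$ has $\ell_1$-diameter at most $2R_j$. By (3), $\beta\in\mathcal B_j$ therefore implies $\beta\in\mathcal C_j$. If $\beta$ belongs to every $\mathcal B_j$, then $\widehat\beta=\beta$.

Otherwise let $j$ be the last index with $\beta\in\mathcal B_j$. The sets are closed and nested, so $b_j$ and $\widehat\beta$ both lie in $\mathcal C_j$. Hence $h_0=b_j-\beta$ and $\widehat h=\widehat\beta-\beta$ both satisfy

$$\|h\|_1\le2R_j,\qquad F_*(\beta+h)-F_*(\beta)\le2\lambda R_j. \tag{6.1}$$

Since $\|b_j\|_1\le\|\beta\|_1$, the vector $h_0$ lies in the cone of Assumption 2. Since $\beta\notin\mathcal B_{j+1}$, it follows that

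$$R_j/2<\|h_0\|_1\le2\sqrt{s_*}\,\|h_0\|_\Sigma .$$

Thus $h_0\in\mathcal V$ and $2\lambda R_j<8\lambda\sqrt{s_*}\|h_0\|_\Sigma$. By (4) and (6.1), $\|h_0\|_\Sigma<r$, and so $R_j<4\sqrt{s_*}\,r$.

Now (6.1) gives $\|\widehat h\|_1\le8\sqrt{s_*}\,r$. If $\|\widehat h\|_\Sigma>r$, then $\widehat h\in\mathcal V$, and (6.1) contradicts (4). ∎

**Proof of Theorem 1.**

*Step 1: scores.* We have $G_k(e)=\sum_ic^{(k)}_ie_{(i)}$ with $c^{(k)}_i=1\{i>k\}-(n-k)/n$. For $k\le l$,

$$\langle c^{(k)},c^{(l)}\rangle=k(n-l)/n\le\min(k^*,l^*).$$

On an admissible set, the Gram matrix of the vectors $c^{(k)}/\sqrt{k^*}$ therefore has row sums at most $2\sum_{j\in\mathbb Z}2^{-|j|/2}<12$. Also $\sum_{k\in\mathcal K}1/k^*\le4/k_0$.

It follows that $\frac18\sum_kw_kc^{(k)}/\sqrt{k^*}$ is a nondecreasing vector in $\Psi$. By the rearrangement inequality, $D_{\mathcal K,w}(e)$ is the maximum of $\psi'e$ over the permutations $\psi$ of this vector. Every $D\in\mathcal D$ is thus a maximum of linear forms from $\Psi$. In particular it is convex, 1-Lipschitz in $\|\cdot\|_2$, and unchanged by constant shifts.

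*Step 2: the event.* Rank the entries of $\varepsilon$, breaking ties uniformly at random. Condition on $u$ and on this ranking; the law of $X$ is unaffected.

For $a\in\mathcal A\cup\{\phi\}$ and $D\in\mathcal D$, let $\psi_{a,D}\in\Psi$ attain the maximum that defines $D(L_au)$. For $a=\phi$, use the chosen ranking. Apply Lemma 8.1 to the vectors $L_a'\psi_{a,D}$ with $\xi=(qA+10)\ell$. The resulting threshold is

$$C\sqrt{(qA+10)\ell}+C(qA+10)\ell^{K+2-A/2},$$

with $C=C(K,q)$. This is at most $\lambda$ when $A_0$ is large. Apply the lemma also to $L_\phi'\mathbf 1$ and $L_\phi'\varepsilon^\circ$. By a union bound, with probability at least $1-Ce^{-\ell}$,

$$\max_{a,D}\|X'L_a'\psi_{a,D}\|_\infty\le\lambda,\qquad\|X^{\star\prime}\mathbf 1\|_\infty\le\lambda\sqrt n,\qquad\|X^{\star\prime}\varepsilon^\circ\|_\infty\le\ell^C\|\varepsilon^\circ\|_2. \tag{6.2}$$

The first inequality implies (3).

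We work also on the event $\mathcal E$ of Section 8 and on the event of Lemma 8.2. Put $\delta_h=(X^\star h)^\circ$. Lemma 8.2, the second inequality of (6.2) and the bound on $T$ give, for all $h\in\mathcal V$,

$$\tfrac1{25}\sqrt n\,\|h\|_\Sigma\le\|\delta_h\|_2\le11\sqrt n\,\|h\|_\Sigma,\qquad\|\delta_h\|_\infty\le\ell^C\sqrt{s_*}\,\|h\|_\Sigma. \tag{6.3}$$

We next check that $\|\beta\|_1\le R_0$. Assumption 2 gives $\|\beta\|_1\le\sqrt{s_*}\|\beta\|_\Sigma$. By (6.2) and (6.3),

$$|\varepsilon^{\circ\prime}\delta_\beta|\le\tfrac12\|\varepsilon^\circ\|_2\|\delta_\beta\|_2 .$$

Hence $\|(L_\phi y)^\circ\|_2^2=\|\delta_\beta+\varepsilon^\circ\|_2^2\ge\frac34\|\delta_\beta\|_2^2$. Using (6.3) again, $\|\beta\|_1\le C\|y\|_2\le R_0$.

*Step 3: reduction to the filter $\phi$.* Suppose that some $D\in\mathcal D$ and $r_0\ge0$ satisfy

$$D(\varepsilon-X^\star h)-D(\varepsilon)\ge10\lambda\sqrt{s_*}\,\|h\|_\Sigma\qquad\text{for all }h\in\mathcal V\text{ with }\|h\|_\Sigma\ge r_0. \tag{6.4}$$

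Choose $a\in\mathcal A$ with $\|a-\phi\|_\infty\le T^{-A}$. Filters map constant vectors to constant vectors, so Step 1 gives

$$|D(L_ae)-D(L_\phi e)|\le qT^{-A}\|e^\circ\|_2 .$$

Replacing $\phi$ by $a$ thus changes the left side of (6.4) by at most

$$qT^{-A}\big(2\|u^\circ\|_2+\ell^C\sqrt T\|h\|_1\big).$$

Consequently (4) holds with $r=\max(r_0,T^{-A}\|u^\circ\|_2)$. Lemmas 1 and 8.2 then give $\mathrm{Err}\le Cr$. It remains to prove (6.4) with $r_0\le C\rho$.

*Step 4: part 1.* Put $\bar\sigma=n^{-1/2}\|\varepsilon^\circ\|_2$ and $r_0=C_2\bar\sigma\lambda\sqrt{s_*/n}$, where $C_2$ is a large absolute constant. By convexity it suffices to consider $h\in\mathcal V$ with $\|h\|_\Sigma=r_0$. By (6.3) and the bound on $T$,

$$\|\delta_h\|_2\le\tfrac12\|\varepsilon^\circ\|_2,\qquad4\sqrt{k_0}\,\|\delta_h\|_\infty\le\|\varepsilon^\circ\|_2 .$$

Together with the hypothesis of part 1, this gives

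$$D_0(\varepsilon)=\|\varepsilon^\circ\|_2,\qquad D_0(\varepsilon-X^\star h)=\|\varepsilon^\circ-\delta_h\|_2,\qquad\psi_{\phi,D_0}=\varepsilon^\circ/\|\varepsilon^\circ\|_2 .$$

By (6.2) and (6.3),

$$\|\varepsilon^\circ-\delta_h\|_2^2-\|\varepsilon^\circ\|_2^2\ge\frac{nr_0^2}{625}-16\sqrt n\,\bar\sigma\lambda\sqrt{s_*}\,r_0\ge\frac{nr_0^2}{1250}.$$

The sum of the two norms is at most $\frac52\sqrt n\,\bar\sigma$. Their difference is therefore at least $(C_2/3125)\lambda\sqrt{s_*}\,r_0$, which gives (6.4).

*Step 5: part 2.* Call a set of times a *window* if the corresponding entries of $\varepsilon$ have consecutive ranks. There are at most $n^2$ windows, and they are fixed by the conditioning. Apply Lemma 8.3 to them, and take $M\ge2C_1$. With $c_2=c_1/2$, every window $W$ of size at least $Md\ell$ then satisfies

$$\#\{t\in W:\ x_t^{\star\prime}h\ge c_2\|h\|_\Sigma\}\ge c_2|W|\qquad\text{for all }h\in\mathcal V. \tag{6.5}$$

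Take $\mathcal K$ and $(m_k)$ attaining $\rho=\Delta(Md\ell)$. Put $r_0=\rho/c_2$, and let $h\in\mathcal V$ have $\|h\|_\Sigma\ge r_0$. Write $e=\varepsilon-X^\star h$, and let $H_k$ be the set of times whose rank exceeds $k$.

Suppose that $m_k>0$, and apply (6.5) to $h$ and to $-h$.

- Among the ranks $k+1,\dots,k+m_k$, at least $c_2m_k$ times have $e_t\le\varepsilon_t-c_2\|h\|_\Sigma$.
- Among the ranks $k-m_k+1,\dots,k$, at least $c_2m_k$ times have $e_t\ge\varepsilon_t+c_2\|h\|_\Sigma$.

In $H_k$, replace $\lceil c_2m_k\rceil$ times of the first kind by times of the second kind. Each replacement increases the sum of $e_t$ over the set by at least $2c_2\|h\|_\Sigma-\rho\ge c_2\|h\|_\Sigma$. Therefore

$$\sum_{i>k}e_{(i)}\ge\sum_{t\in H_k}e_t+c_2^2m_k\|h\|_\Sigma .$$

This inequality is trivial when $m_k=0$.

Normalise $(m_k/\sqrt{k^*})_{k\in\mathcal K}$ to unit length, and round each entry up to a multiple of $|\mathcal K|^{-1/2}$. The resulting $w$ has $\|w\|_2\le2$. For $D=D_{\mathcal K,w}$, summing the last display over $k$ gives

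$$D(e)\ge\psi_{\phi,D}'e+\frac{c_2^2}{8}\|h\|_\Sigma\Big(\sum_k\frac{m_k^2}{k^*}\Big)^{1/2}.$$

By (6.2) and (5),

$$D(e)-D(\varepsilon)\ge\Big(\frac{c_2^2}8\sqrt{M\ell}-8\lambda\Big)\sqrt{s_*}\,\|h\|_\Sigma .$$

This gives (6.4) once $M\ge(144A/c_2^2)^2$.

*Step 6: part 3.* It suffices to extend (6.5) to windows of size $m\in[Md,Md\ell]$. By exchangeability, and before conditioning, each such window is a uniformly distributed set of $m$ times.

Reveal its elements one at a time. Each lies within distance $\nu=O(\ell)$ of an earlier one with conditional probability at most $2\nu m/(n-m)\le1/8$, where $\nu$ is defined in Section 8. By the Azuma–Hoeffding inequality, at most $m/2$ elements do so, except with probability $e^{-m/4}$.

Hence, with probability at least $1-e^{-\ell}$, every such window contains a separated subset of size at least $m/2\ge C_1d$. Apply Lemma 8.3 to these subsets, conditionally on $u$ and the ranking. This gives (6.5), and the rest of Step 5 is unchanged. ∎

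**Proof of Corollary 1.** (a) The martingale and moment conditions give

$$n^{-1}\|\varepsilon^\circ\|_2^2\to_P\sigma^2,\qquad\|\varepsilon^\circ\|_\infty=O_P(T^{1/4}),\qquad\|u^\circ\|_2=O_P(\sqrt T).$$

The bound on $T$ gives $k_0\le T^{1/4}$. Part 1 of Theorem 1 therefore applies with probability tending to one.

(b) Let $m=\lceil\sqrt{Ms_*\ell n}\rceil$, so that $Md\ell\le m\le n/16$. The ranks from $\lceil n/4\rceil$ to $\lceil3n/4\rceil$ contain at least $n/(8m)$ disjoint runs of $2m$ consecutive ranks. On one of them, the range of $\varepsilon$ is at most $8m/n$ times the interquartile range. Write this run as $k-m+1,\dots,k+m$. The choice $\mathcal K=\{k\}$, $m_k=m$ satisfies (5), and part 2 applies. ∎

## 7 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We bound the two terms of (6) in part 3 of Theorem 1.

Write $\varepsilon_{(i)}=Q(U_{(i)})$, where the $U_{(i)}$ are uniform order statistics, with $U_{(0)}=0$ and $U_{(n+1)}=1$. Since $U_{(j)}-U_{(i)}$ has the law of $U_{(j-i)}$, binomial tail bounds give, with probability at least $1-Cn^2e^{-ck_0}$,

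$$\frac{j-i}{2n}\le U_{(j)}-U_{(i)}\le\frac{2(j-i)}n\qquad\text{whenever }j-i\ge k_0 .$$

Let $k_0\le m\le k^*/2$. On this event, $k/n$, $U_{(k-m+1)}$ and $U_{(k+m)}$ lie in an interval of length at most $3k^*/n$ on which $v^*\ge k^*/(4n)$. By Lemma 8.4(a), $J\asymp J(k/n)$ on that interval. Since $Q'=1/J$,

$$\varepsilon_{(k+m)}-\varepsilon_{(k-m+1)}\le\frac{Cm}{nJ(k/n)}. \tag{7.1}$$

Put $k_1=32M\tau T$, and let $\mathcal K_1$ consist of the members of the dyadic set with $k^*\ge k_1$. For $k\in\mathcal K_1$ define

$$\mu_k=nJ(k/n)\sqrt{\frac{8Ms_*\ell}{V}},\qquad\text{where }V=\sum_{k\in\mathcal K_1}\frac{n^2J(k/n)^2}{k^*}.$$

Then $\sum_k\mu_k^2/k^*=8Ms_*\ell$. In particular $\mu_k\le(8Ms_*\ell k^*)^{1/2}\le k^*/2$.

Since $d^2\le s_*\ell\,\tau T$, the indices with $\mu_k<2Md$ contribute at most

$$4M^2d^2\cdot\frac4{k_1}\le\frac{Ms_*\ell}2$$

to this sum. Put $m_k=\lfloor\mu_k\rfloor$ for the remaining indices of $\mathcal K_1$, and $m_k=0$ for all other members of the dyadic set. Each nonzero $m_k$ is at least $\mu_k/2\ge Md$, so (5) holds. By (7.1),

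$$\Delta(Md)\le C\sqrt{s_*\ell/V}.$$

For $k\le n/2$, Lemma 8.4(a) bounds the integral of $(J/v^*)^2$ over $[k/n,\min(2k/n,1/2)]$ by $CnJ(k/n)^2/k$. The upper half of the unit interval is treated symmetrically. Summing and using Lemma 8.4(b),

$$V\ge cn\,\mathcal I_{2k_1/n}(f)\ge cn\,\mathcal I_\tau(f).$$

Thus $\Delta(Md)^2\le Cs_*\ell/(T\mathcal I_\tau(f))$.

It remains to bound the discretisation term. Let $J_0=J(1/2)$. By Lemma 8.4(a),

$$(2v^*)^\gamma\le J(v)/J_0\le(2v^*)^{-\gamma}.$$

Hence $\mathcal I_\tau(f)\le J_0^2T^{2\gamma+2}$ and $|Q(v)-Q(1/2)|\le(2v^*)^{-\gamma}/J_0$. With $\eta=1/(2\gamma)$, the latter gives $E|\varepsilon_t-Q(1/2)|^\eta\le2J_0^{-\eta}$.

The moving average coefficients of $u_t$ decay geometrically, and $\eta\le1$. So $E|u_t-\bar u|^\eta\le CJ_0^{-\eta}$ for a constant $\bar u$. By Markov's inequality, $\max_t|u_t-\bar u|\le T^{4\gamma}/J_0$ with probability at least $1-C/T$. On this event, as $A\ge5\gamma+2$,

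$$T^{-A}\|u^\circ\|_2\le T^{-\gamma-3/2}/J_0\le\big(T\mathcal I_\tau(f)\big)^{-1/2}.$$

Substituting both bounds into (6) completes the proof. ∎

**Proof of Theorem 3.** Reveal $u_0,\dots,u_{1-q}$ to the estimator. Given these values and $X$, the data are equivalent to

$$y_t^\dagger=x_t^{\dagger\prime}\beta+\varepsilon_t,\qquad x_t^\dagger=x_t-\sum_{j\le\min(q,t-1)}\phi_jx_{t-j},\qquad1\le t\le T .$$

The innovations here are independent of $X$ and of the revealed errors. Inverting the stable filter expresses $x_t$ as an absolutely summable combination of the $x^\star_{t-j}$. Assumption 3 therefore gives $E(x_t^{\dagger\prime}\beta)^4\le C\|\beta\|_2^4$ for every $t$.

Let $\tau=c_3\tau_0$ for a small constant $c_3$, and let $r^2=\tau/\mathcal I_\tau(f)$. Form $s_0$ disjoint groups of $m=\lfloor p/s_0\rfloor$ coordinates. Consider the vectors with one entry $r/\sqrt{s_0}$ in each group and zeros elsewhere.

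Each such vector agrees in more than half of the groups with at most $2^{s_0}m^{s_0/2}$ of them. Greedy selection thus gives $N\ge(m/4)^{s_0/2}$ vectors, any two of which differ in at least half of the groups. They have $\ell_2$-norm $r$. Their mutual distances are at least $r/\sqrt K$ in $\|\cdot\|_\Sigma$ and at least $r\sqrt{s_0}$ in $\|\cdot\|_1$. For $p\ge Cs_0$,

$$\log N\ge\max(T\tau_0/4,\ 4\log2).$$

Let $g$ be the density of Lemma 8.5. Let $P_0$ be the law under which $X$ and the revealed errors are unchanged and the $y_t^\dagger$ are i.i.d. with density $g$, independently of them. For each selected $\beta$,

$$\mathrm{KL}(P_\beta\|P_0)\le C\tau\sum_{t=1}^T\Big(1+\frac{E(x_t^{\dagger\prime}\beta)^4}{r^4}\Big)\le CT\tau\le\frac14\log N,$$

provided $c_3$ is small.

By Fano's inequality, every test among the $N$ laws has average error probability at least

$$1-\frac{\max_\beta\mathrm{KL}(P_\beta\|P_0)+\log2}{\log N}\ge\frac12 .$$

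Apply this to the test that picks the selected vector nearest to $\widetilde\beta$, in either norm. Finally, $r^2\ge c\tau_0/\mathcal I_{\tau_0}(f)$ by Lemma 8.4(b). ∎

## 8 Proofs of auxiliary results

For Lemmas 8.1–8.3, Assumption 1 and the bound on $T$ are in force. We use two standard tools.

- If the σ-fields generated by $Y$ and $Z$ have strong mixing coefficient $\alpha$, then $|\mathrm{Cov}(Y,Z)|\le4\alpha\|Y\|_\infty\|Z\|_\infty$ and $|\mathrm{Cov}(Y,Z)|\le C\alpha^{1/2}\|Y\|_{L^4}\|Z\|_{L^4}$ (Rio, 2017, Chapter 1).
- If a martingale $S$ starts at zero and has increments bounded by $R$, then $P(|S|>\sqrt{2V\xi}+R\xi,\ \langle S\rangle\le V)\le2e^{-\xi}$, where $\langle S\rangle$ is the sum of the conditional variances (Freedman, 1975).

Let $\mathcal F_t=\sigma(x_r:r\le t)$. For a large $C_0=C_0(K,q)$, put $B=K(C_0\ell)^K$ and $\nu=\lceil C_0\ell\rceil$. Let $\bar x_t$ be $x_t$ with its entries clipped to $[-B,B]$. Let $\mathcal E$ be the event on which both of the following hold.

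1. $\bar x_t=x_t$ for $1\le t\le T$.
2. Let $\bar\Pi$ be any product of at most four variables $\bar x_{t,i}$ with $1\le t\le T$, and let $\Pi$ be the unclipped product. If $r\ge-\nu$ precedes all the time indices in $\bar\Pi$ by at least $\nu/2$, then $|E(\bar\Pi\mid\mathcal F_r)-E\Pi|\le T^{-4}$.

There are at most $e^{C\ell}$ conditions, with $C$ absolute. An entry is clipped with probability at most $2e^{-C_0\ell}$, so $|E\bar\Pi-E\Pi|\le Ce^{-C_0\ell/2}$ by the Cauchy–Schwarz inequality. The first covariance inequality gives

$$E|E(\bar\Pi\mid\mathcal F_r)-E\bar\Pi|\le4B^4Ke^{-\nu/(2K)}.$$

Markov's inequality now yields $P(\mathcal E)\ge1-e^{-\ell}$ for large $C_0$.

**Lemma 8.1.** *For fixed $\psi\in\mathbb R^T$, $i\le p$ and $\xi\ge1$, and with $C=C(K,q)$,*

$$P\Big(\mathcal E\cap\Big\{\Big|\sum_t\psi_tx_{t,i}\Big|>C\|\psi\|_2\sqrt\xi+C\nu B\|\psi\|_\infty\xi\Big\}\Big)\le4e^{-\xi}.$$

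**Proof.** Split the times into consecutive blocks of length $\nu$, and treat odd and even blocks separately. Let $Y_j$ be the sum of $\psi_t\bar x_{t,i}$ over a block starting at $t_j$. The σ-field $\mathcal F_{t_j-\nu}$ contains all earlier blocks of the same parity. Hence the variables $Y_j-E(Y_j\mid\mathcal F_{t_j-\nu})$ are martingale differences, bounded by $2\nu B\|\psi\|_\infty$.

On $\mathcal E$, the conditional means sum in absolute value to at most $T^{-4}\|\psi\|_1\le\|\psi\|_2$. The autocovariances of $x_{t,i}$ are absolutely summable by the second covariance inequality. On $\mathcal E$, the conditional second moments therefore sum to at most

$$C\|\psi\|_2^2+T^{-4}\|\psi\|_1^2\le C\|\psi\|_2^2 .$$

Freedman's inequality gives the claim. ∎

Put $z_t=\bar x_t-\sum_j\phi_j\bar x_{t-j}$, so that $\|z_t\|_\infty\le B':=(1+q2^q)B$, and $z_t=x_t^\star$ on $\mathcal E$. For $W\subset\{q+1,\dots,T\}$, define two measures of mass $|W|$:

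$$\widehat\mu_W=\sum_{t\in W}\delta_{z_t},\qquad\bar\mu_W=\sum_{t\in W}\mathrm{Law}(z_t\mid\mathcal F_{t-\nu}).$$

Call $W$ *separated* if its elements are at least $\nu$ apart. Put $\chi_W=1$ in that case, and $\chi_W=\nu$ otherwise.

Fix $W$ and $g:\mathbb R^p\to[0,1]$. With probability at least $1-2\nu e^{-\xi}$,

$$\int g\,d\mu_1\le2\int g\,d\mu_2+2\chi_W\xi \tag{8.1}$$

for both orderings $(\mu_1,\mu_2)$ of $(\widehat\mu_W,\bar\mu_W)$.

To see this for separated $W$, use $e^g\le1+2g$ and $e^{-g}\le1-g/2$. By successive conditioning, the variables

$$\exp\Big(\int g\,d\widehat\mu_W-2\int g\,d\bar\mu_W\Big),\qquad\exp\Big(\tfrac12\int g\,d\bar\mu_W-\int g\,d\widehat\mu_W\Big)$$

have expectation at most one, and Markov's inequality applies. A general $W$ is split into its residue classes modulo $\nu$.

Let $\mathcal N_N$ be the set of averages of $N$ vectors, each of which is zero or a signed coordinate vector. Then $|\mathcal N_N|\le e^{2N\ell}$. Given $h$ with $\|h\|_1\le1$, draw $N$ such vectors independently, taking the $i$th coordinate vector times $\mathrm{sign}(h_i)$ with probability $|h_i|$, and zero otherwise. Their average lies in $\mathcal N_N$ and has mean $h$. We call it the *Maurey sample* of $h$.

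**Lemma 8.2.** *With probability at least $1-Ce^{-\ell}$, the following holds for all $h$. Each of $\|h\|_\Sigma$ and $n^{-1/2}\|X^\star h\|_2$ is at most ten times the other plus $\ell^Cn^{-1/2}\|h\|_1$.*

**Proof.** Take $W=\{q+1,\dots,T\}$. Let $a$ range over the integer powers of two in $[n^{-1/2},B']$, and put $N_a=\lceil8B'^2\ell/a^2\rceil$. Apply (8.1), with $\xi=CN_a\ell$, to all the functions $1\{|z'v|>2a\}$ with $v\in\mathcal N_{N_a}$. Intersect the resulting event with $\mathcal E$.

Let $\|h\|_1=1$, and let $v$ be its Maurey sample of size $N_a$. By Hoeffding's inequality, $|z'(h-v)|>a$ has probability at most $T^{-2}$ for each $z$ with $\|z\|_\infty\le B'$. So some $v\in\mathcal N_{N_a}$ satisfies

$$(\widehat\mu_W+\bar\mu_W)\{|z'(h-v)|>a\}\le1 .$$

Combining this with (8.1) gives, for both orderings,

$$\mu_1\{|z'h|>3a\}\le2\mu_2\{|z'h|>a\}+\ell^C/a^2 .$$

For $|y|\le B'$,

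$$y^2\le\frac{36}n+36\sum_aa^21\{|y|>3a\},\qquad\sum_aa^21\{|y|>a\}\le\frac43y^2 .$$

Hence $\int(z'h)^2d\mu_1\le96\int(z'h)^2d\mu_2+\ell^C$. On $\mathcal E$ the two integrals are $\|X^\star h\|_2^2$ and $n\|h\|_\Sigma^2+O(1)$. Take square roots and use homogeneity. ∎

**Lemma 8.3.** *Let Assumption 3 hold, and fix a family of at most $T^2$ sets of times. There are $c_1,C_1>0$, depending only on $K$ and $q$, such that the following holds with probability at least $1-Ce^{-\ell}$. If $W$ is in the family and either $|W|\ge C_1d\ell$, or $W$ is separated and $|W|\ge C_1d$, then*

$$\#\{t\in W:\ x_t^{\star\prime}h\ge c_1\|h\|_\Sigma\}\ge c_1|W|\qquad\text{for all }h\in\mathcal V .$$

**Proof.** Normalise $\|h\|_\Sigma=1$, so that $\|h\|_1\le R:=8\sqrt{s_*}$. On $\mathcal E$, the first four moments of $Z=z_t'h$ given $\mathcal F_{t-\nu}$ are within $CT^{-2}$ of the moments of $x_t^{\star\prime}h$. Under this conditional law,

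$$|EZ|\le CT^{-2},\qquad\tfrac12\le EZ^2\le2,\qquad EZ^4\le2K .$$

Hölder's inequality gives $E|Z|\ge(EZ^2)^{3/2}(EZ^4)^{-1/2}$. Thus $E\max(Z,0)$ is bounded below by a positive constant. By the Paley–Zygmund inequality there is $c_0=c_0(K)>0$ such that

$$\bar\mu_W\{z'h>3c_0\}\ge c_0|W| .$$

Apply (8.1) to $g=z_i^2/B'^2$ with $\xi=C\ell$. Since $|W|\ge k_0$ and $A_0$ is large, we obtain $\int z_i^2\,d(\widehat\mu_W+\bar\mu_W)\le C|W|$ for all $i$ and all the sets $W$ concerned.

Let $v$ be $R$ times the Maurey sample of $h/R$ of size $N$. For each $z$,

$$E\big(z'(v-h)\big)^2\le\frac RN\sum_i|h_i|z_i^2 .$$

Take $N=\lceil Cs_*\rceil$ with $C$ large. Integrating and using Markov's inequality, we find $v\in R\,\mathcal N_N$ with

$$(\widehat\mu_W+\bar\mu_W)\{|z'(v-h)|>c_0\}\le c_0|W|/8 .$$

Finally apply (8.1), with $\xi=CN\ell\le Cd$, to all the functions $1\{z'v>2c_0\}$ with $v\in R\,\mathcal N_N$, and to all $W$ in the family. This yields

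$$\widehat\mu_W\{z'h>c_0\}\ge\frac12\cdot\frac{7c_0}8|W|-\frac{c_0}8|W|-C\chi_Wd\ge\frac{c_0}4|W|$$

when $C_1$ is large. Take $c_1=c_0/4$. ∎

In the last two lemmas Assumption 4 holds, $0<\tau\le1/4$, and constants depend only on $\gamma$. We write $\mathcal I_\tau=\mathcal I_\tau(f)$.

**Lemma 8.4.**

*(a) For $v<v'$, we have $|\log J(v')-\log J(v)|\le\gamma\int_v^{v'}dw/w^*$.*

*(b) $\mathcal I_\tau\le\mathcal I_{\tau/2}\le C\mathcal I_\tau$.*

*(c) $J(v)^2/v^*\le C\mathcal I_\tau$ whenever $v^*\ge\tau$.*

*(d) $\int\big(\sqrt{f(x-w)}-\sqrt{f(x)}\big)^2dx\le C(\tau+w^2\mathcal I_\tau)$ for all $w\in\mathbb R$.*

**Proof.** Part (a) follows by integrating (7). For (b), use (a) to compare the integral over $[\tau/2,\tau]$ with the integral over $[\tau,2\tau]$, and argue likewise at the other end. For (c), integrate over the interval of length $v^*/2$ that starts at $v$ and runs towards $1/2$. It lies in $[\tau,1-\tau]$, and $J\asymp J(v)$ on it.

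For (d), let $\theta(v)$ equal $0$ for $v^*\le\tau$ and $1$ for $v^*\ge2\tau$, and let it be linear in between. Put $\varphi=\sqrt f\cdot\theta(Q^{-1})$. Then $\|\sqrt f-\varphi\|_{L^2}^2\le4\tau$, and $\varphi$ is absolutely continuous on $\mathbb R$. At $x=Q(v)$,

$$\varphi'(x)=\sqrt{f(x)}\,\big(\tfrac12J'(v)\theta(v)+\theta'(v)J(v)\big).$$

By (7) and $|\theta'(v)|\le2/v^*$, we get $\|\varphi'\|_{L^2}^2\le(\gamma/2+2)^2\mathcal I_\tau$. Now use $\|\varphi(\cdot-w)-\varphi\|_{L^2}\le|w|\|\varphi'\|_{L^2}$ and the triangle inequality. ∎

Two translates of $f$ may have infinite Kullback–Leibler divergence. The next lemma supplies a reference density that is close to all small translates.

**Lemma 8.5.** *Let $r^2=\tau/\mathcal I_\tau$. There is a density $g$ such that*

$$\mathrm{KL}\big(f(\cdot-w)\,\|\,g\big)\le C\tau(1+w^4/r^4)\qquad\text{for all }w\in\mathbb R.$$

**Proof.** Let $g$ be the density of $\varepsilon_1+rZ$, where $Z$ is independent of $\varepsilon_1$ and has density $\frac32(1+|z|)^{-4}$. The squared Hellinger distance is convex and $EZ^2<\infty$, so Lemma 8.4(d) gives

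$$\int\big(\sqrt{f(x)}-\sqrt{g(x+w)}\big)^2dx\le C\tau(1+w^2/r^2). \tag{8.2}$$

Let $x=Q(v)$. By Lemma 8.4(a), $J\ge cJ(v)$ on $[v,v+v^*/2]$. Hence

$$g(x)\ge\frac cr\,P(|\varepsilon_1-x|\le r)\ge\frac cr\min\big(v^*,rJ(v)\big).$$

If $v^*\ge\tau$, Lemma 8.4(c) gives $rJ(v)/v^*\le C$. If $v^*<\tau$, comparison with the nearer of $\tau$ and $1-\tau$ through Lemma 8.4(a) gives $rJ(v)/v^*\le C(\tau/v^*)^{\gamma+1}$. Also $g(x+w)\ge(1+|w|/r)^{-4}g(x)$. Since $f(x)=J(v)$, these bounds give

$$\frac{f(x)}{g(x+w)}\le C\Big(1+\frac{|w|}r\Big)^4\max\Big(1,\frac\tau{v^*}\Big)^{\gamma+1}. \tag{8.3}$$

For $a\ge0$ and $b>0$,

$$a\log(a/b)-a+b\le C\big(1+\log_+(a/b)\big)(\sqrt a-\sqrt b)^2,$$

and $(\sqrt a-\sqrt b)^2\le a$ when $a>b$. Apply these inequalities with $a=f(x)$ and $b=g(x+w)$, and integrate. By (8.2) and (8.3), the divergence is at most

$$C\Big(1+\log\Big(1+\frac{|w|}r\Big)\Big)\tau\Big(1+\frac{w^2}{r^2}\Big)+C\int_0^1\log_+\frac\tau{v^*}\,dv .$$

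The last integral equals $2\tau$, which proves the lemma. ∎
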